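# Extended Gray–Wyner System with Limited Look-Ahead Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and El Gamal found the rate region of the extended Gray–Wyner system for a finite-alphabet memoryless source $(X,Y)$ when the complementary side information is causal, and when it is noncausal. We treat every look-ahead $\ell$ between these cases. We enclose the rate region between two $n$-letter regions that are $O(\ell/n)$ apart, which recovers the causal theorem at $\ell=0$. We then show that its sup-norm distance from the noncausal region is $(\log\ell)/(4\ell)+O((\log\log\ell)/\ell)$. The only exceptions are sources whose information density is both a function of $X$ and a function of $Y$; for these the distance is $O(1/\ell)$. The loss in the complementary delivery rate is zero, of order $1/\ell$, or exponentially small, according to explicit conditions on the source. In the last case we find the exact single-letter exponent, provided that no value of the source with smaller entropy determines the other source.

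## I. Introduction

In the Gray–Wyner system [1], an encoder observes a pair of discrete memoryless sources (2-DMS) $(X,Y)$ and serves two decoders through one common and two private indices. Li and El Gamal [2] added two decoders with complementary side information. Their main theorem gives the rate region of this extended Gray–Wyner (EGW) system for causal side information. They also found the region for noncausal side information, which is in general larger.

This paper lets the two added decoders look $\ell$ symbols ahead. The encoder maps $(X^n,Y^n)$ to indices $M_j\in[1:2^{nR_j}]$, $j=0,\dots,4$. Decoders 1 and 2 reproduce $X^n$ from $(M_0,M_1)$ and $Y^n$ from $(M_0,M_2)$, respectively. For each $i$, decoder 3 reproduces $X_i$ from $(M_0,M_3,Y^{i+\ell})$, and decoder 4 reproduces $Y_i$ from $(M_0,M_4,X^{i+\ell})$. Let $\mathscr R(\ell)$ be the closure of the set of rate tuples achievable with vanishing block error probability. The regions of [2] are $\mathscr R(0)$ and $\mathscr R(\infty)$.

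Our first result extends the causal theorem to a computable multi-letter characterization of every $\mathscr R(\ell)$. The main results determine what a finite look-ahead costs.

- The distance between $\mathscr R(\ell)$ and $\mathscr R(\infty)$ is asymptotic to $(\log\ell)/(4\ell)$, unless the information density is a function of each source separately. In particular, this holds for every dependent pair with full support.
- If only decoders 3 and 4 are present, which is complementary delivery [3], [4], the loss is $O(1/\ell)$. For full-support sources with $H(X)\ne H(Y)$, it is either zero or decays with an exponent that we determine. This exponent is at least twice the one obtained by applying the causal theorem to blocks of length $\ell+1$.

Limited look-ahead was studied by Weissman and El Gamal [5] for one decoder whose side information is unknown to the encoder. They gave a computable infinite-letter formula, and our Theorem 1 is in that spirit. Related models with causal or delayed side information appear in [6], [7].

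Our logarithmic term comes from the strong functional representation lemma [8]. For a single block of length $m$, the redundancy of channel simulation is known to be asymptotic to $\frac12\log m$ for nonsingular channels [9]–[11] and bounded for singular ones [12]. The channels with zero redundancy are characterized in [13]. These results do not bound the performance of decoders with unlimited memory and a sliding window, and our converse supplies that step. Our exponent is related to the buffer overflow and fixed-delay exponents of Jelinek [14] and Chang and Sahai [15], whose queueing analysis we follow. Here, however, the arrivals and the service are produced by two correlated sources, and the queue must use the look-ahead of both decoders.

Section II gives the rate region and its distance from $\mathscr R(\infty)$. Section III studies the loss in weighted sum rates. Section IV constructs the codes for complementary delivery. The remaining proofs are in the Appendix.

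### A. Notation

Logarithms are base 2. The finite sets $\mathcal X,\mathcal Y$ are the supports of $X,Y$. We write
$$Z_i=(X_i,Y_i),\qquad A=H(X|Y),\qquad B=H(Y|X).$$
Symbols with indices outside $[1:n]$ are omitted. Positive and negative parts are $t^+$ and $t^-$. The letter $C$ denotes constants that depend only on the source.

The information density is $\imath(x;y)=\log\frac{p(x,y)}{p(x)p(y)}$, and similarly for other variables. Under the law in its numerator, any log-likelihood ratio $\imath$ satisfies
$$\mathsf P\{\imath<-u\}\le 2^{-u},\qquad \mathsf E\,\imath^-\le(\log e)/e<3/4. \tag{1}$$

## II. Rate Region of the EGW System with Look-Ahead

For $U$ jointly distributed with $Z^n$, define
$$T_X^\ell=\sum_{i=1}^nH(X_i|X^{i-1},Y^{i+\ell},U),\qquad T_Y^\ell=\sum_{i=1}^nH(Y_i|Y^{i-1},X^{i+\ell},U),$$
$$\mathbf r_n(U)=\tfrac1n\big(I(Z^n;U),\,H(X^n|U),\,H(Y^n|U),\,T_X^\ell,\,T_Y^\ell\big).$$
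Let $\mathscr R_n(\ell)=\bigcup_U\{\mathbf r_n(U)\}+[0,\infty)^5$. By the support lemma [16], any $U$ can be replaced by one with at most $(|\mathcal X||\mathcal Y|)^n+4$ values. Hence $\mathscr R_n(\ell)$ is closed. It is convex by time sharing.

**Theorem 1.** *For all $\ell\ge0$ and $n\ge1$,*
$$\mathscr R_n(\ell)\subseteq\mathscr R(\ell)\subseteq\mathscr R_n(\ell)-\frac{\ell}{n}\big(0,0,0,\log|\mathcal X|,\log|\mathcal Y|\big).$$

The case $\ell=0$, $n=1$ is the region of [2, Theorem 1].

*Proof.* Appendix A contains the converse. For achievability we sort symbols by context, as in [2], [7]. Split the source into $k$ blocks of length $n$.

*Codebook generation.* Draw $2^{knR_0}$ sequences $u^k$ i.i.d. according to $p_U$.

*Encoding.* The index $M_0$ selects a $u^k$ that is jointly $\epsilon$-typical with the $k$ source blocks. The indices $M_1,M_2$ locate the two sources in their conditional typical sets given $u^k$.

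Give the $i$th $X$-symbol of a block the context $(i,u,x^{i-1},y^{i+\ell})$, using only symbols of that block. For each context, list the symbols having that context in order of occurrence. The index $M_3$ describes each list by its length, its type and its position in the type class. Form $M_4$ symmetrically.

*Decoding.* Decoders 1 and 2 look up their sequences. Decoder 3 knows each context in time, and outputs the next unread entry of the corresponding list. Decoder 4 does the same.

*Analysis of the probability of error.* By the covering lemma, a typical $u^k$ exists with probability tending to one if $nR_0>I(Z^n;U)$. The length of $M_3$ is at most $k$ times the empirical value of $T_X^\ell$, plus $O(\log k)$. The same holds for $M_4$. The usual bounds on typical sets apply to $M_1,M_2$. Letting $k\to\infty$ and then $\epsilon\to0$ achieves $\mathbf r_n(U)$. ∎

Define the distance to the noncausal region as
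$$d_\ell=\min\{\epsilon\ge0:\ \mathscr R(\infty)+\epsilon(1,1,1,1,1)\subseteq\mathscr R(\ell)\}.$$

**Theorem 2.** *If $\imath(X;Y)$ is almost surely both a function of $X$ and a function of $Y$, then $d_\ell=O(1/\ell)$. For every other 2-DMS,*
$$d_\ell=\frac{\log\ell}{4\ell}+O\Big(\frac{\log\log\ell}{\ell}\Big).$$

The proof is at the end of Section III. It uses the following description of the two known regions [2, Propositions 1 and 4]. Let $\mathscr I$ be the set of all triples $v=(v_X,v_Y,v_{XY})=(I(X;U),I(Y;U),I(X,Y;U))$, and let
$$\mathbf r(v)=\big(v_{XY},\ H(X)-v_X,\ H(Y)-v_Y,\ A-v_{XY}+v_Y,\ B-v_{XY}+v_X\big).$$
Then $\mathscr R(0)=\mathbf r(\mathscr I)+[0,\infty)^5$, and
$$\mathscr R(\infty)=\big\{\mathbf r(v-(t,t,t)):\ v\in\mathscr I,\ 0\le t\le\min\{v_X,v_Y\}\big\}+[0,\infty)^5. \tag{2}$$

## III. Weighted Sum Rates

For $\lambda\in[0,\infty)^5$, let
$$\phi_\ell(\lambda)=\inf_{R\in\mathscr R(\ell)}\lambda\cdot R,\qquad \Delta_\ell(\lambda)=\phi_\ell(\lambda)-\phi_\infty(\lambda).$$
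The loss $\Delta_\ell(\lambda)$ is nonnegative and nonincreasing in $\ell$. By Theorem 1,
$$\phi_\ell(\lambda)=\inf_n\min_U\lambda\cdot\mathbf r_n(U)=\lim_{n\to\infty}\min_U\lambda\cdot\mathbf r_n(U). \tag{3}$$

Put
$$g=\lambda_0-\lambda_1-\lambda_2,\qquad a=\lambda_3-\lambda_2,\qquad b=\lambda_4-\lambda_1,\qquad K_\lambda=\lambda\cdot\mathbf r(0).$$
With $\alpha=v_{XY}-v_Y$ and $\beta=v_{XY}-v_X$,
$$\lambda\cdot\mathbf r(v)=K_\lambda+gv_{XY}-a\alpha-b\beta. \tag{4}$$
On $\mathscr I$, the pair $(\alpha,\beta)$ ranges over all of $[0,A]\times[0,B]$, by time sharing among $U=\emptyset,X,Y,(X,Y)$. The shift in (2) fixes $(\alpha,\beta)$ and lowers $v_{XY}$ as far as $\max\{\alpha,\beta\}$. Hence, for $g\ge0$,
$$\phi_\infty(\lambda)=K_\lambda+\min_{(\alpha,\beta)\in[0,A]\times[0,B]}\big(g\max\{\alpha,\beta\}-a\alpha-b\beta\big). \tag{5}$$

We also need an $n$-letter form of (4). Let
$$e_X=T_X^\ell-H(X^n|Y^n,U),\qquad e_Y=T_Y^\ell-H(Y^n|X^n,U).$$
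Both are nonnegative, and both vanish if $n\le\ell+1$. Let $L_i=I(Y_i;U,Y^{i-1},X^{i-\ell-1})$. Expanding $H(Z^n|U)$ in the order $Y_1,\dots,Y_{\ell+1},X_1,Y_{\ell+2},X_2,\dots$ gives
$$L:=\sum_{i=1}^nL_i=I(Z^n;U)+T_X^\ell-nA=I(Y^n;U)+e_X. \tag{6}$$
Apply (4) to $v=\frac1n(I(X^n;U),I(Y^n;U),I(Z^n;U))$, and note that $\mathbf r_n(U)=\mathbf r(v)+\frac1n(0,0,0,e_X,e_Y)$. This yields
$$n\lambda\cdot\mathbf r_n(U)=n[K_\lambda+(g-a)A]+gL+(a-g)T_X^\ell-bI(Y^n;U|X^n)+\lambda_2e_X+\lambda_4e_Y. \tag{7}$$

Three cones of weights matter:
$$\Lambda_3=\{b<0<g<a\},\qquad\Lambda_4=\{a<0<g<b\},\qquad\Lambda_{34}=\{a>0,\ b>0,\ 0<g<a+b\}.$$
Exchanging $X$ and $Y$ exchanges the first two. The third is tied to the loss in the complementary delivery rate,
$$\delta_\ell=\min\{R_0:\ R\in\mathscr R(\ell),\ R_3=R_4=0\}-\max\{A,B\}.$$
The indices $M_3,M_4$ can be moved into $M_0$, so this minimum equals $\phi_\ell(1,0,0,1,1)$. For $A\ge B$, (3) and (6) therefore give
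$$\delta_\ell=\inf_n\min_U\frac{L+T_Y^\ell}{n}=\lim_{n\to\infty}\min_U\frac{L+T_Y^\ell}{n}. \tag{8}$$

**Proposition 1.** *Outside $\Lambda_3\cup\Lambda_4\cup\Lambda_{34}$, $\Delta_\ell(\lambda)=0$ for every $\ell$. For $\lambda\in\Lambda_{34}$ and $A\ge B$, the following hold.*

1. *$\Delta_\ell(\lambda)\ge\min\{g,a,b,a+b-g\}\,\delta_\ell$.*
2. *If $A=B$ or $a\ge g$, then $\Delta_\ell(\lambda)\le g\delta_\ell$.*
3. *If $A>B$, then $\Delta_\ell(\lambda)\le C\|\lambda\|_12^{-\ell/C}$.*

The proof is in Appendix B.

### A. The cone $\Lambda_3$

Here the relevant quantity is the excess functional information of [8],
$$\Psi(Y\to X)=\min\{I(Y;U|X):\ I(Y;U)=H(X|Y,U)=0\}.$$
We use a penalized $m$-letter version,
$$F_m=\min_U\big\{gI(Y^m;U)+(a-g)H(X^m|Y^m,U)+|b|\,I(Y^m;U|X^m)\big\}.$$

**Theorem 3.** *Let $\lambda\in\Lambda_3$. For all $\ell\ge0$ and $m\ge1$,*
$$\frac{F_m}{m+\ell}\le\Delta_\ell(\lambda)\le\frac{F_{\ell+1}}{\ell+1}. \tag{9}$$
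*If $\imath(X;Y)$ is not a function of $X$, then*
$$\Delta_\ell(\lambda)=(\lambda_1-\lambda_4)\frac{\log\ell}{2\ell}+O\Big(\frac{\log\log\ell}{\ell}\Big).$$
*Otherwise $\ell\Delta_\ell(\lambda)\to\sup_mF_m<\infty$. This limit is zero if and only if $\Psi(Y\to X)=0$, and then $\Delta_\ell(\lambda)=0$ for all $\ell$.*

We need the following estimates, proved in Appendix C. The upper bounds follow from known results [9], [11], [12]. The lower bound extends the converses of [9], [10] to variables $U$ that satisfy the two constraints in $\Psi$ only approximately.

**Lemma 1.** *Let $\lambda\in\Lambda_3$ and $m\ge2$. Then $F_m\le|b|(\frac12\log m+C)$. If $\imath(X;Y)$ is a function of $X$, then $F_m\le5|b|$. Otherwise, with $\omega=\max\{1,|b|/g,|b|/(a-g)\}$,*
$$F_m\ge|b|\big(\tfrac12\log m-\log\log m-\log\omega-C\big).$$

*Proof of Theorem 3.* The minimum in (5) is attained at $(A,0)$, so $\phi_\infty=K_\lambda+(g-a)A$. By (7),
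$$n(\lambda\cdot\mathbf r_n(U)-\phi_\infty)\ge gL+(a-g)T_X^\ell+|b|I(Y^n;U|X^n), \tag{10}$$
with equality for $n=\ell+1$. This proves the upper bound in (9).

For the lower bound, let $n=k(m+\ell)$. For an offset $t$, put
$$\mathcal C=[t+1:t+m],\qquad V_t=\big(U,\,X^{t-\ell},\,Y^t,\,Y_{t+m+1}^{t+m+\ell}\big).$$
Thus the look-ahead of the block $\mathcal C$ becomes part of its auxiliary variable. Since the source is memoryless, the chain rule gives
$$I(Y_{\mathcal C};V_t)\le I(Y_{t+1}^{t+m+\ell};U,X^{t-\ell},Y^t)\le\sum_{i=t+1}^{t+m+\ell}L_i, \tag{11}$$
$$H(X_{\mathcal C}|Y_{\mathcal C},V_t)\le H(X_{t-\ell+1}^{t+m}|X^{t-\ell},Y^{t+m+\ell},U)\le\sum_{i=t-\ell+1}^{t+m}H(X_i|X^{i-1},Y^{i+\ell},U),$$
$$I(Y_{\mathcal C};V_t|X_{\mathcal C})\le I(Y_{\mathcal C};U|X^n,Y^t,Y_{t+m+1}^{t+m+\ell})\le I(Y_{t+1}^{t+m+\ell};U|X^n,Y^t).$$
Weighted by $g$, $a-g$ and $|b|$, the three left sides sum to at least $F_m$. Summed over $t=0,m+\ell,\dots,(k-1)(m+\ell)$, the right sides are at most $L$, $T_X^\ell$ and $I(Y^n;U|X^n)$, respectively. Hence (10) is at least $kF_m$, and (3) gives the lower bound.

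For the first asymptotic statement, take $m=\lceil\ell/\log\ell\rceil$ in (9) and use Lemma 1. If $F_m$ is bounded, (9) gives $\liminf\ell\Delta_\ell\ge F_m$ for each $m$, and $\limsup\ell\Delta_\ell\le\sup_mF_m$. Finally, $\Delta_0=F_1$, and $F_1=0$ exactly when $\Psi(Y\to X)=0$. ∎

### B. Complementary delivery

By symmetry, assume $H(X)\ge H(Y)$, that is, $A\ge B$. Define $\nu=\max_x\sum_yp(x|y)$ and, for $s\ge0$,
$$G(s)=\log\sum_x\Big(\sum_yp(y)^{\frac1{1+s}}p(x|y)\Big)^{1+s},\qquad E(s)=-\log\sum_{x,y}p(y)p(x|y)^{1+s}.$$

**Theorem 4.** *Let $H(X)\ge H(Y)$.*

1. *If $\nu\le1$, then $\delta_\ell=0$ for every $\ell$.*
2. *If $\nu>1$ and $H(X)=H(Y)$, then $\delta_\ell=\Theta(1/\ell)$.*
3. *If $\nu>1$ and $H(X)>H(Y)$, then $G$ has a unique positive zero $\rho$, and $\delta_\ell\ge2^{-2E(\rho)\ell-o(\ell)}$. If also $p(x|y)<1$ for all $x,y$, then*
$$\lim_{\ell\to\infty}-\frac1\ell\log\delta_\ell=2E(\rho).$$

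Achievability is proved in Section IV and the converse in Appendix D. For independent sources, $\rho$ equalizes two Rényi entropies, $H_{1+\rho}(X)=H_{1/(1+\rho)}(Y)$, and the exponent is $2\rho H_{1+\rho}(X)$.

Both proofs use variational forms of $G$ and $E$. For $Q\ll p_{XY}$, let
$$\jmath(Q)=\mathsf E_Q\log\frac1{p(X|Y)},\qquad \gamma(Q)=H_Q(Y|X)-\jmath(Q).$$
The Gibbs variational formula, applied for $G$ first to $Q_{Y|X}$ and then to $Q_X$, gives
$$G(s)=\max_Q\big(s\gamma(Q)-D(Q\|p)\big),\qquad E(s)=\min_Q\big(s\jmath(Q)+D(Q\|p)\big). \tag{12}$$
Thus $G$ is convex, with $G(0)=0$, $G'(0)=B-A$ and $G(s)/s\to\log\nu$. In part 3 it is therefore negative on an interval $(0,\rho)$ and positive on $(\rho,\infty)$.

Table I collects the results. Within $\Lambda_{34}$, for $A>B$, we do not determine the exact exponent when $a<g$ or when some $p(x|y)$ equals one.

**Table I.** Loss from look-ahead $\ell$. The cone $\Lambda_4$ mirrors $\Lambda_3$. The last four rows assume $A\ge B$.

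| Weights | Conditions | $\Delta_\ell(\lambda)$ |
|---|---|---|
| Outside the three cones | none | $0$ |
| $\Lambda_3$ | $\imath$ is not a function of $X$ | $\sim(\lambda_1-\lambda_4)(\log\ell)/(2\ell)$ |
| $\Lambda_3$ | $\imath$ is a function of $X$, $\Psi(Y\to X)>0$ | $\sim(\sup_mF_m)/\ell$ |
| $\Lambda_3$ | $\Psi(Y\to X)=0$ | $0$ |
| $\Lambda_{34}$ | $\nu\le1$, and $A=B$ or $a\ge g$ | $0$ |
| $\Lambda_{34}$ | $\nu>1$, $A=B$ | $\Theta(1/\ell)$ |
| $\Lambda_{34}$ | $A>B$ | at most $2^{-\Omega(\ell)}$ |
| $\Lambda_{34}$ | $\nu>1$, $A>B$, $a\ge g$, all $p(x\mid y)<1$ | $2^{-2E(\rho)\ell+o(\ell)}$ |

*Proof of Theorem 2.* Both regions are closed, convex and upward closed. By separation,
$$d_\ell=\sup\{\Delta_\ell(\lambda):\ \lambda\ge0,\ \|\lambda\|_1=1\}.$$
On $\Lambda_{34}$, Proposition 1 and Theorem 4 give a uniform bound $O(1/\ell)$. On $\Lambda_3$ we have $|b|\le\lambda_1<\lambda_0$, so $|b|\le\frac12$. By (9) and Lemma 1, the loss there is uniformly at most $(\log\ell)/(4\ell)+O(1/\ell)$. It is uniformly $O(1/\ell)$ if $\imath$ is a function of $X$. The cone $\Lambda_4$ is symmetric, and the loss is zero elsewhere. This proves both upper bounds.

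For the lower bound, suppose by symmetry that $\imath$ is not a function of $X$. Let $\epsilon=1/\log\ell$ and $\lambda=(1+\epsilon,1,0,2\epsilon,0)$. Then $\lambda\in\Lambda_3$, $|b|=1$ and $\omega=\log\ell$. With $m=\lceil\ell/\log\ell\rceil$,
$$d_\ell\ge\frac{F_m}{(2+3\epsilon)(m+\ell)}\ge\frac{\log\ell-O(\log\log\ell)}{4\ell}.\qquad∎$$

## IV. Sliding Codes for Complementary Delivery

This section proves achievability in Theorem 4. By (8), it suffices to construct auxiliary variables $U$ with small $L+T_Y^\ell$.

If $\nu\le1$, the matrix $p(x|y)$ can be completed to a doubly stochastic matrix by adding rows. By the Birkhoff–von Neumann theorem, it is a mixture of injections $\mathcal Y\to\mathcal X$. Let $U$ be the random injection, independent of $Y$, and let $X=U(Y)$. Then $L=T_Y^\ell=0$ with $n=1$, which proves part 1. This is the argument used for equal entropies in [2, Proposition 3].

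### A. Unequal entropies

We generate $X^n$ from $Y^n$ and an independent $U$, hiding a description of $Y^n$ in the choice of $X^n$. The next lemma does the hiding without changing the distribution. A similar use of Strassen's theorem [17] appears in work on watermarking [18].

**Lemma 2.** *Let $\mu$ be a pmf on a finite set and let $\tau>0$. For each $x$, let $\sigma(x)$ be a binary string that is empty or satisfies $2^{-|\sigma(x)|}\ge\tau\mu(x)$. Let the labels $h(x)$ be independent uniform binary strings of a common length at least $\max_x|\sigma(x)|$. Then the labels can be coupled with $X\sim\mu$ so that $\sigma(X)$ is a prefix of $h(X)$ with probability at least $1-e^{-\tau}$.*

*Proof.* Call $x$ matched if $\sigma(x)$ is a prefix of $h(x)$. By max-flow min-cut, the least failure probability over all couplings is
$$\max_S\big(\mu(S)-\mathsf P\{S\text{ contains a matched point}\}\big).$$
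A set $S$ has no matched point with probability $\prod_{x\in S}(1-2^{-|\sigma(x)|})\le e^{-\tau\mu(S)}$. The convex function $u-1+e^{-\tau u}$ is at most $e^{-\tau}$ on $[0,1]$. ∎

Assume all the hypotheses of part 3. Fix $0<s<\rho$ and $0<r<E(s)/s$. For large $\ell$, set
$$m=\lfloor\sqrt\ell\rfloor,\qquad J=\lfloor\ell/m\rfloor-1,\qquad\tau=\ell^2,\qquad\pi=\lceil mr+\sqrt m\rceil.$$
Let $n=km$, and denote the blocks of length $m$ by $(\mathbf X_j,\mathbf Y_j)$.

For a pair $(x,y)$ of blocks with positive probability, let $\mathcal T(x,y)$ be the set of $y'$ such that $(x,y')$ has the same joint type as $(x,y)$. Put
$$\eta=\log|\mathcal T(x,y)|,\qquad \jmath=\log\frac1{p(x|y)}.$$
Both depend only on the joint type. The hypothesis that all single-letter conditional probabilities are below one gives $\jmath\ge m/C$. By (12) and the method of types,
$$\mathsf E\,2^{-s\jmath}=2^{-mE(s)},\qquad\mathsf E\,2^{s(\eta-\jmath)}\le2^{mG(s)+o(m)}. \tag{13}$$

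*Light and heavy blocks.* Let $\mathcal L(y)=\{x:\eta-\jmath\le mr\}$ if this set has probability at least $\frac12$ given $y$, and let $\mathcal L(y)=\emptyset$ otherwise. Call $(x,y)$ light if $x\in\mathcal L(y)$, and heavy otherwise. This too depends only on the joint type. By Markov's inequality,
$$\mathsf P\{\text{heavy}\}\le2\,\mathsf P\{\eta-\jmath>mr\}\le2^{m(G(s)-sr)+o(m)}. \tag{14}$$

Fix a map $\varphi:\mathcal Y^m\to\{0,1\}^\pi$ each of whose fibers meets each $\mathcal T(x,y)$ in at most $6\cdot2^{\eta-\pi}+O(m)$ points. A random map has this property with positive probability. Indeed, there are $2^{O(m)}$ constraints, and a binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean.

*Payloads and packets.* Each pair $(x,y)$ has a payload, which is hidden in its own block, and a packet, which passes through a first-in first-out queue. The payload has at most $\lfloor\jmath-\log(2\tau)\rfloor$ bits. It starts with a fixed-length description of the joint type, using $O(\log m)$ bits. Let $N$ be the length of the packet, and let $c$ be the number of queue bits in the payload.

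- For a heavy pair, the payload continues with as many bits as fit of the index of $y$ in $\mathcal T(x,y)$. The rest of the index is the packet. Thus
$$c=0,\qquad N\le(\eta-\jmath)^++o(m).$$
- For a light pair, the packet is $\varphi(y)$. The payload continues with the index of $y$ within its fiber in $\mathcal T(x,y)$, written with $(\eta-\pi)^++O(\log m)$ bits. This fits for large $m$, since $(\eta-\pi)^+\le\jmath-\sqrt m$. All remaining room is filled from the front of the queue, with zeros if the queue runs out. Thus
$$c\ge\min\{\jmath,\ \jmath-\eta+mr\}-o(m),\qquad N=\pi.$$

We choose all these lengths as functions of the joint type. From (13) and (14),
$$\mathsf E\,2^{-sc}\le2^{-smr+o(m)},\qquad
\mathsf E\,2^{s(N-c)}\le2^{o(m)}\big(2^{mG(s)}+2^{m(sr-E(s))}\big)\le\tfrac12 \tag{15}$$
for large $\ell$.

*Construction.* The variable $U$ is independent of $Y^n$. For each block $j$ it contains independent labels $h_j(x)$ and two independent uniform seeds, which realize the couplings of Lemma 2. Given $\mathbf Y_j=y$, the block $\mathbf X_j$ is drawn in two stages, with the payloads as the strings $\sigma(x)$.

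1. Apply Lemma 2 to $p(\cdot|y)$, with $\mathcal L(y)$ merged into one outcome whose string is empty. This uses only labels outside $\mathcal L(y)$. It either produces a heavy $\mathbf X_j$ or declares the block light. In both cases packet $j$ is now a function of $(U,\mathbf Y_j)$.
2. If the block is light, apply Lemma 2 to $p(\cdot|y)$ conditioned on $\mathcal L(y)$, using the labels inside $\mathcal L(y)$. The length condition holds because this conditioning at most doubles probabilities.

At step $j=1,\dots,k$, packet $j+J$ joins the queue if $j+J\le k$. Then stage 2 is performed for block $j$, if needed, and $c_j$ bits are served from the queue.

Condition on $Y^n$, all stage 1 outcomes, and the earlier stage 2 outcomes. The labels used in stage 2 of block $j$ are then still uniform, so its outcome has the prescribed law whatever the queue contains. Hence $(X^n,Y^n)$ has exactly the required i.i.d. law. In particular, the pairs $(N_j,c_j)$ are i.i.d.

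Moreover, $\mathbf X_j$ is a function of $(U,\mathbf Y^{j+J})$, and $(J+1)m\le\ell$. Thus $T_X^\ell=0$, and $L=0$ by (6).

*Decoding.* Call packet $j$ late if some of its bits remain in the queue after step $j+J$. Call block $j$ bad if its packet is late, if its payload is not a prefix of $h_j(\mathbf X_j)$, or if $j\notin[J+1:k-J]$. Let $S_j$ consist of $\mathbf Y_j$ and the payload when block $j$ is bad, and let it be null otherwise.

From $(U,S^k,\mathbf X^{j+J})$ one can read all payloads up to block $j+J$, and hence the types of those blocks. These types determine the position of packet $j$ among the served bits. If block $j$ is not bad, its packet and payload, together with $\mathbf X_j$, determine $\mathbf Y_j$. So in all cases $Y_i$ is a function of $(U,S^k,X^{i+\ell})$. The chain rule gives
$$T_Y^\ell=\sum_iI(Y_i;S^k|Y^{i-1},X^{i+\ell},U)\le\sum_jH(S_j).$$

*Analysis.* Suppose packet $j\in[J+1:k-J]$ is late. Let $i\le j$ be the last packet that joined an empty queue. Every bit served in steps $i-J,\dots,j+J$ then belongs to packets $i,\dots,j$, so
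$$\sum_{u=i}^jN_u>\sum_{u=i-J}^{j+J}c_u.$$
The union bound, Markov's inequality and (15) give
$$\mathsf P\{\text{late}\}\le\sum_{i\le j}\big(\mathsf E\,2^{s(N-c)}\big)^{j-i+1}\big(\mathsf E\,2^{-sc}\big)^{2J}\le2^{-2sr\ell+o(\ell)}.$$
The payload fails to be a prefix with probability at most $2e^{-\ell^2}$. Since $S_j$ takes $2^{O(m)}$ values, $H(S_j)\le2^{-2sr\ell+o(\ell)}$ for all but the $2J$ boundary blocks.

Letting $k\to\infty$ in (8) gives $\delta_\ell\le2^{-2sr\ell+o(\ell)}$. Now let $r\uparrow E(s)/s$ and $s\uparrow\rho$. ∎

### B. Equal entropies

We use two standard bounds, here and in Appendix B.

**Lemma 3.**

1. *Let $(S,T)$ be finite random variables. Draw $F(s)\sim p_{T|S}(\cdot|s)$ independently for each $s$ and independently of $S$, and set $T=F(S)$. Then $I(T;F)\le\mathsf E\log(1+p(S)/p(T))$.*
2. *Let $\Pi_m$ be a product of $m$ i.i.d. positive variables that take finitely many values and have negative mean logarithm. Then $\mathsf E\log(1+\Pi_m)$ decays exponentially in $m$.*

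*Proof.* Given $(S,T)=(s,t)$, the mean of $p(t|F)=\sum_{s'}p(s')\mathbf 1\{F(s')=t\}$ is at most $p(s)+p(t)$. Jensen's inequality gives part 1. For part 2, choose $\epsilon\in(0,1)$ with $\mathsf E\,\Pi_1^\epsilon<1$, and use $\ln(1+u)\le u^\epsilon/\epsilon$. ∎

Let $A=B$ and $\nu>1$, so that $A>0$. Put $m=\lfloor\ell/3\rfloor$ and $c=\lfloor mA/2\rfloor$.

*One block.* Let $(\mathbf X,\mathbf Y)$ have length $m$. Let $h:\mathcal X^m\to\{0,1\}^c$ be an independent uniformly random map, and let $W=h(\mathbf X)$. Conditionally on $h$, represent $\mathbf X=F(\mathbf Y,W)$ as in Lemma 3. Put
$$V=(h,F),\qquad\imath_1=\imath(\mathbf X;V),\qquad\imath_2=\log\big(2^cp(W|\mathbf Y,h)\big).$$
We have $\mathsf E[p(W|\mathbf Y,h)\mid\mathbf X,\mathbf Y]\le2^{-c}+p(\mathbf X|\mathbf Y)$. Jensen's inequality and Lemma 3 give
$$\mathsf E\,\imath_1\le\mathsf E\log\Big(2+2^{-c}\frac{p(\mathbf Y)}{p(\mathbf X)}\Big)=O(1),\qquad
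\mathsf E\,\imath_2\le\mathsf E\log\big(1+2^cp(\mathbf X|\mathbf Y)\big)=O(1).$$
Both variables are bounded above by $O(m)$. Together with (1), this shows that their second moments are $O(m)$. Also,
$$I(\mathbf X,\mathbf Y;V)=mA-H(W|\mathbf Y,h)=mA-c+O(1). \tag{16}$$

Encode $\mathbf Y$ given $(\mathbf X,V)$ with a Shannon prefix code. Its length is $c+\xi$, where
$$\xi=\Big\lceil\log\frac{p(\mathbf X)}{p(\mathbf Y)}+\imath_1-\imath_2\Big\rceil.$$
Since $H(X)=H(Y)$, we have $\mathsf E\,\xi=O(1)$ and $\mathsf E\,\xi^2=O(m)$.

*Construction.* Take $k$ independent copies of this block. At step $j$, append codeword $j$ to an initially empty queue of capacity $2c$. Put the $O_j$ final bits that do not fit into a separate overflow string. Then remove $c$ bits from the queue, padding with zeros, to form a string $P_j$.

The remaining backlog and the overflow are
$$q_j=\min\{c,(q_{j-1}+\xi_j)^+\},\qquad O_j=(q_{j-1}+\xi_j-c)^+.$$
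Hence $q_j^2+2cO_j\le(q_{j-1}+\xi_j)^2$. Taking expectations and summing,
$$\sum_j\mathsf E\,O_j\le k\Big(|\mathsf E\,\xi|+\frac{\mathsf E\,\xi^2}{2c}\Big)=O(k).$$
The overflow string therefore has entropy $O(k)$. Let $U$ consist of $V^k$, the overflow string, the sums $P_j\oplus W_{j+1}$ for $j<k$, and $W_1,\mathbf Y_{k-1},\mathbf Y_k$.

*Decoding.* Having recovered $j$ blocks, decoder 3 computes $P_j$, then $W_{j+1}$, and then $\mathbf X_{j+1}$ from $\mathbf Y_{j+1}$.

Decoder 4 obtains $P_1,\dots,P_{j+1}$ from $\mathbf X^{j+2}$. These contain all queued bits of codeword $j$. From the earlier codewords it knows $q_{j-1}$, and hence where codeword $j$ would continue in the overflow string. It therefore recovers $\mathbf Y_j$. Since $3m\le\ell$, we have $T_X^\ell=T_Y^\ell=0$.

*Analysis.* By (16),
$$I(Z^{km};U)\le k(mA-c)+kc+O(k)+O(m).$$
Thus $L=O(k+m)$. Letting $k\to\infty$ in (8) gives $\delta_\ell=O(1/\ell)$. ∎

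## Appendix

### A. Proof of the converse of Theorem 1

Consider codes of length $N\to\infty$ with vanishing error probability. By the chain rule and Fano's inequality,
$$NR_3\ge\sum_{i=1}^NI(X_i;M_3|X^{i-1},Y^{i+\ell},M_0)\ge\sum_{i=1}^NH(X_i|X^{i-1},Y^{i+\ell},M_0)-o(N). \tag{17}$$
Cut the source into $\lfloor N/n\rfloor$ blocks of length $n$. Give the block with offset $t$ the auxiliary variable $U_t=(M_0,Z^t)$. Then
$$\sum_tI(Z_{t+1}^{t+n};U_t)\le NR_0,\qquad\sum_tH(X_{t+1}^{t+n}|U_t)\le H(X^N|M_0)\le NR_1+o(N).$$
In the sum $T_X^\ell$ for one block, all but the last $\min\{\ell,n\}$ terms equal the corresponding terms of (17). Each remaining term is at most $\log|\mathcal X|$. The bounds for $R_2$ and $R_4$ are symmetric. Average over the blocks, and use the convexity and closedness of $\mathscr R_n(\ell)$. ∎

### B. Proof of Proposition 1

Outside the three cones there are three cases.

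- If $g\le0$, the shift in (2) cannot decrease (4).
- If $g\ge a^++b^+$, the minimum in (5) is zero and is attained by a constant $U$.
- Otherwise, up to symmetry, $b=0<g<a$. The minimum is $(g-a)A$. It is attained by any $U$ independent of $Y$ with $H(X|Y,U)=0$.

In each case $\Delta_0=0$.

Now let $\lambda\in\Lambda_{34}$ and $A\ge B$. If $a\ge g$ or $A=B$, the minimum in (5) is attained at $(A,B)$. Substituting $I(Y^n;U|X^n)=nB-T_Y^\ell+e_Y$ in (7) gives
$$n(\lambda\cdot\mathbf r_n(U)-\phi_\infty)=gL+(a-g)T_X^\ell+bT_Y^\ell+\lambda_2e_X+\lambda_1e_Y. \tag{18}$$
If $a<g$, the minimum is attained at $(B,B)$, because $g\max\{\alpha,\beta\}\ge a\alpha+(g-a)\beta$. Using $T_X^\ell-L=n(A-B)+H(Y^n|X^n,U)-I(X^n;U)$ in (7) gives
$$n(\lambda\cdot\mathbf r_n(U)-\phi_\infty)=aL+(g-a)I(X^n;U)+(a+b-g)H(Y^n|X^n,U)+\lambda_2e_X+\lambda_4e_Y. \tag{19}$$

1) Use (18) if $a\ge g$, and use (19) with $\lambda_4\ge b$ otherwise. The right side is at least $\min\{g,a,b,a+b-g\}(L+T_Y^\ell)$. Apply (8).

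2) By Theorem 1 and the definition of $\delta_\ell$, for each $n$ there is a $U$ with $I(Z^n;U)\le n(A+\delta_\ell)$ and $T_X^\ell,T_Y^\ell\le C\ell$. Then $L\le n\delta_\ell+C\ell$. Divide (18) by $n$ and let $n\to\infty$.

3) Take $n=\ell+1$ and let $\varepsilon_n=\mathsf E\log(1+p(X^n)/p(Y^n))$. This decays exponentially by Lemma 3.

If $a<g$, let $U$ be the random function of that lemma with $Y^n=U(X^n)$. Then (19) equals $aI(Y^n;U)\le a\varepsilon_n$.

If $a\ge g$, take instead $X^n=U(Y^n)$. Then (18) equals $bH(Y^n|X^n,U)$, and
$$H(Y^n|X^n,U)=H(Y^n)-H(X^n)+I(X^n;U)\le\varepsilon_n.\qquad∎$$

### C. Proof of Lemma 1

Write $(\mathbf X,\mathbf Y)=(X^m,Y^m)$.

*Upper bounds.* We use the Poisson functional representation [8], the rank bound of [19], and the quantized information density of [9]. Let $U=(\zeta_x)_x$ be i.i.d. unit exponential variables independent of $\mathbf Y$, and let $\mathbf X=\arg\min_x\zeta_x/p(x|\mathbf Y)$. Then
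$$F_m\le|b|\big(H(\mathbf X|U)-mI(X;Y)\big).$$

Let $\Gamma=\lceil\imath(\mathbf X;\mathbf Y)\rceil$. Given pmfs $q_\gamma$, let $K$ be the rank of $\mathbf X$ when the points $x$ are ordered by $\zeta_x/q_\Gamma(x)$. Given $(\mathbf X,\mathbf Y)=(x,y)$, the variable $\zeta_x$ has mean $p(x|y)$. Given also $\zeta_x$, each other $\zeta_{x'}$ stochastically dominates a unit exponential. So $x'$ precedes $x$ with probability at most $q_\Gamma(x')\zeta_x/q_\Gamma(x)$, and
$$\mathsf E[K|\mathbf X,\mathbf Y]\le1+p(\mathbf X|\mathbf Y)/q_\Gamma(\mathbf X).$$
Since $(U,\Gamma,K)$ determines $\mathbf X$,
$$H(\mathbf X|U)\le H(\Gamma)+\mathsf E\log\mathsf E[K|\Gamma]+\log e. \tag{20}$$

In general, take $q_\gamma=p_{\mathbf X}$. The middle term of (20) is at most $\mathsf E\,\Gamma+\log(1+\mathsf E\,2^{-\Gamma})\le mI(X;Y)+2$. The integer variable $\Gamma$ has variance $O(m)$, so $H(\Gamma)\le\frac12\log m+C$.

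If $\imath$ is a function of $X$, then $\Gamma$ is a function of $\mathbf X$. It is nonnegative, because $\sum_{y:p(x,y)>0}p(y)2^{\imath(x;y)}=1$. Take $q_\gamma=p_{\mathbf X|\Gamma=\gamma}$. The first two terms of (20) then sum to at most
$$\mathsf E\,\Gamma+\mathsf E\log\big(1+2^{-\Gamma}/p(\Gamma)\big)\le mI(X;Y)+1+\log3.$$
Finally, $\log(6e)<5$.

*Lower bound.* Take a minimizing $U$, and put
$$w=I(\mathbf Y;U)+H(\mathbf X|\mathbf Y,U)+I(\mathbf Y;U|\mathbf X)+3.$$
We may assume $F_m\le|b|\log m$, so that $w\le6\omega\log m$. Let $\Theta=\imath(\mathbf X;\mathbf Y)+\log p(\mathbf X|U)$. Under the actual law $P$, Bayes' rule gives
$$\Theta=\imath(\mathbf Y;U)+\log p(\mathbf X|\mathbf Y,U)-\imath(\mathbf Y;U|\mathbf X).$$
Hence $\mathsf E_P|\Theta|\le w$ by (1).

Let $Q$ be the law $p(x,u)p(y|x)$. Choose a letter $x_0$ for which $\imath(x_0;Y)$ is not constant given $X=x_0$, and let $K_0$ count its occurrences in $\mathbf X$. Under $Q$, given $(\mathbf X,U)$, the variable $\Theta$ is a sum of independent terms, $K_0$ of which have this nondegenerate law. By the Berry–Esseen theorem, every unit interval has conditional probability at most $C/\sqrt{K_0+1}$.

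Since $\mathsf E(K_0+1)^{-1/2}\le(mp(x_0))^{-1/2}$, summing over unit intervals gives $\mathsf E_Q2^{-|\Theta|/w}\le Cw/\sqrt m$. The variational formula for relative entropy now yields
$$I(\mathbf Y;U|\mathbf X)=D(P\|Q)\ge-\frac{\mathsf E_P|\Theta|}{w}-\log\mathsf E_Q2^{-|\Theta|/w}\ge\tfrac12\log m-\log w-C.$$
The claim follows from $F_m\ge|b|I(\mathbf Y;U|\mathbf X)$. ∎

### D. Proof of the converse of Theorem 4

*Reduction to one window.* Consider a window $\mathcal W$ made of a core $\mathcal C$ of length $m$ and a flank of length $\ell$ on each side. Let $\mathcal F$ be the union of the flanks. For a variable $V$ that determines $Y_{\mathcal F}$, put
$$\Phi(V)=I(Y_{\mathcal C};V)+H(Y_{\mathcal C}|X_{\mathcal W},V).$$
We claim that
$$\delta_\ell\ge\frac{\inf_V\Phi(V)}{m+2\ell}. \tag{21}$$
To see this, partition $[1:n]$ into such windows, and use the variable $V_t$ of (11) for the window with core $[t+1:t+m]$. The first term of $\Phi(V_t)$ is bounded by (11). The second is at most $\sum_{i\in\mathcal C}H(Y_i|Y^{i-1},X^{i+\ell},U)$, because $(X_{\mathcal W},V_t)$ contains $(U,X^{t+m+\ell},Y^t)$. Thus $\sum_t\Phi(V_t)\le L+T_Y^\ell$, and (8) gives (21).

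*Equal entropies.* The variable $\log(p(X)/p(Y))$ has mean zero. Its variance is positive, since $p(X)=p(Y)$ almost surely would give $\nu=1$. From $p(y_{\mathcal C}|x_{\mathcal W},v)p(x_{\mathcal W}|v)\le p(y_{\mathcal C}|v)$ we obtain
$$\log\frac{p(X_{\mathcal W})}{p(Y_{\mathcal C})}\le\imath(Y_{\mathcal C};V)+\log\frac1{p(Y_{\mathcal C}|X_{\mathcal W},V)}-\imath(X_{\mathcal W};V).$$
Taking expectations of positive parts and using (1),
$$\Phi(V)+2\ge\mathsf E\Big(\sum_{i\in\mathcal C}\log\frac{p(X_i)}{p(Y_i)}\Big)^+-2\ell H(X).$$
Take $m=K\ell^2$ with a large fixed integer $K$. By the central limit theorem, the right side is at least $2\ell$ for large $\ell$. Then (21) gives $\delta_\ell=\Omega(1/\ell)$.

*Unequal entropies.* Let $\mathcal B$ be the event that the core has one prescribed joint type and the flanks together have another. On $\mathcal B$, the probabilities $p_0=p(y_{\mathcal C})$ and $p_1=p(x_{\mathcal W}|y_{\mathcal W})$ are constant. So is the number $N$ of sequences $y_{\mathcal C}$ that have the prescribed joint type with a given $x_{\mathcal C}$.

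Let $n(y_{\mathcal F})$ count the sequences $x_{\mathcal W}$ that are compatible with $\mathcal B$ and $y_{\mathcal F}$. Then
$$\mathsf P(\mathcal B)=Np_0p_1\,\mathsf E\,n(Y_{\mathcal F}).$$
Let $\mathcal G$ be the event that $p(Y_{\mathcal C}|V)\le2p(Y_{\mathcal C})$ and $p(Y_{\mathcal C}|X_{\mathcal W},V)>\frac12$. For each $(v,x_{\mathcal W})$, at most one $y_{\mathcal C}$ meets the second condition. On $\mathcal B\cap\mathcal G$, the first condition gives $p(x_{\mathcal W},y_{\mathcal C}|v)\le2p_0$. Since $V$ determines $Y_{\mathcal F}$,
$$\mathsf P(\mathcal B\cap\mathcal G)\le2p_0\,\mathsf E\,n(Y_{\mathcal F})=\frac{2\,\mathsf P(\mathcal B)}{Np_1}.$$

Next we bound $\mathsf P(\mathcal G^c)$. The ratio $\varrho=p(Y_{\mathcal C}|V)/p(Y_{\mathcal C})$ satisfies $\mathsf E\,\varrho^{-1}\le1$, so
$$(\ln2)\,I(Y_{\mathcal C};V)\ge\mathsf E[\ln\varrho-1+\varrho^{-1}]\ge(\ln2-\tfrac12)\,\mathsf P\{\varrho>2\}.$$
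By Markov's inequality, the second condition fails with probability at most $H(Y_{\mathcal C}|X_{\mathcal W},V)$. Hence $\mathsf P(\mathcal G^c)\le4\Phi(V)$, and
$$Np_1\ge4\quad\Longrightarrow\quad\Phi(V)\ge\mathsf P(\mathcal B)/8. \tag{22}$$

Fix $s>\rho$. By (12), there is a $Q$ with $s\gamma(Q)>D(Q\|p)$. Let $Q'$ attain $E(s)$ in (12), and fix $\theta>2\jmath(Q')/\gamma(Q)$. Take $m=\lceil\theta\ell\rceil$. Choose core and flank types, supported within the support of $p$, that converge to $Q$ and $Q'$. Then
$$\log(Np_1)=\ell\big(\theta\gamma(Q)-2\jmath(Q')\big)+o(\ell)\to\infty.$$
By (21) and (22),
$$\limsup_{\ell\to\infty}-\frac1\ell\log\delta_\ell\le\theta D(Q\|p)+2D(Q'\|p)\le s\theta\gamma(Q)+2D(Q'\|p).$$
As $\theta\downarrow2\jmath(Q')/\gamma(Q)$, the right side tends to $2E(s)$. Let $s\downarrow\rho$. ∎

*Comparison with separate blocks.* Applying the causal theorem to blocks of length $m=\ell+1$ gives the loss $\inf_V\Phi(V)/m$ with empty flanks. By (22), its exponent is at most $\inf\{D(Q\|p):\gamma(Q)>0\}$. Since $\gamma$ is concave and somewhere positive, Lagrange duality identifies this infimum with $\max_{0\le s\le\rho}(-G(s))$. By (12), $-G(s)\le E(s)\le E(\rho)$ on this interval. Separate blocks therefore achieve at most half the exponent of Theorem 4.

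## References

[1] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, 1974.

[2] C. T. Li and A. El Gamal, "Extended Gray–Wyner system with complementary causal side information," arXiv:1701.03207, 2017.

[3] A. D. Wyner, J. K. Wolf, and F. M. J. Willems, "Communicating via a processing broadcast satellite," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[4] A. Kimura and T. Uyematsu, "Multiterminal source coding with complementary delivery," in *Proc. ISITA*, 2006.

[5] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, 2006.

[6] R. Timo and B. N. Vellambi, "Two lossy source coding problems with causal side-information," in *Proc. IEEE ISIT*, 2009.

[7] O. Simeone and H. H. Permuter, "Source coding when the side information may be delayed," arXiv:1109.1293, 2011.

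[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[9] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707, 2024.

[10] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[11] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[12] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[13] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[14] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

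[15] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873, 2007.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, no. 2, 1965.

[18] B. Huang *et al.*, "Towards optimal statistical watermarking," arXiv:2312.07930, 2023.

[19] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.
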